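\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\Feasible}{\texttt{Feasible}}
\newcommand{\Refine}{\texttt{Refine}}

\title{A Short Proof of Circuit Imbalance Bounds\\ for First Order Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cole, Hertrich, Tao, and V\'egh (Math.\ Prog.\ 2025) gave a first order method for linear programming whose iteration count is polynomial in the dimensions, norm, and circuit imbalance of the constraint matrix, and polylogarithmic in everything else. Their proof combines a restarted fast gradient method with cost rounding, binary search, recursive variable fixing, and a separate computation of dual certificates.

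We prove a stronger bound without any of these components. The algorithm is plain projected gradient descent on an augmented Lagrangian, with a penalty that grows by a fixed factor at every step and is periodically reset. One telescoping inequality and one exchange argument show that each period halves the violation of complementary slackness. The dependence on the circuit imbalance and on the logarithmic term drops from cubic to quadratic, and the dual certificate comes at no extra cost.
\end{abstract}

\section{Introduction}

This paper concerns the number of gradient steps needed to approximate the linear program
\begin{equation}\label{eq:LP}\tag{LP}
\min\ \pr{c}{x}\quad\text{s.t.}\quad Ax=b,\quad 0\le x\le u.
\end{equation}
The data are $A\in\R^{m\times n}$ with $m\le n$, $b\in\R^m$, $c\in\R^n$, and $u\in\R^n_{\ge0}$. We write $\Phi$ for the optimum value, with $\Phi=+\infty$ if \eqref{eq:LP} is infeasible, and $\|A\|_1$ for the largest $\ell_1$-norm of a column. Following \cite{CHTV}, a point $x$ with $0\le x\le u$ is called \emph{$\delta$-feasible} if $\|Ax-b\|_1\le\delta\|A\|_1$, and \emph{$\delta$-optimal} if $\pr{c}{x}\le\Phi+\delta\|c\|_\infty$.

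Several first order methods converge linearly on linear programs; see, e.g., \cite{AHLL,NNG}. Their rates are usually expressed through a Hoffman constant \cite{Hoffman} of the primal-dual optimality system, which involves $b$, $c$, and $u$ and can be huge even when $A$ is totally unimodular. Cole, Hertrich, Tao, and V\'egh \cite{CHTV} obtained a rate governed by the matrix alone. It uses the fractional and max \emph{circuit imbalance measures} $\kappa=\kappa(\cX_A)$ and $\bar\kappa=\bar\kappa(\cX_A)$, defined in Section~\ref{sec:circuits}. These satisfy $1\le\kappa\le\bar\kappa$, with equality throughout for totally unimodular matrices. For $\|A\|_1\ge1$, Theorem~1.1 of \cite{CHTV} states that
\begin{equation}\label{eq:old}
O\Big(n^{1.5}m^2\|A\|_1^2\,\bar\kappa^3\,\log^3\big((\|u\|_1+\|b\|_1)\,nm\kappa\|A\|_1/\delta\big)\Big)
\end{equation}
gradient steps suffice to find a $\delta$-feasible and $\delta$-optimal point or to detect infeasibility. A dual certificate takes a further $O(m\|A\|_2\,\bar\kappa\log(n\|c\|_1/\delta))$ steps. We give a short proof of the following strengthening.

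\begin{theorem}\label{thm:main}
Given $(A,b,c,u)$ with $\|A\|_1\ge1$ and $\delta>0$, one can either correctly conclude that \eqref{eq:LP} is infeasible, or find a $\delta$-feasible and $\delta$-optimal point together with a dual solution certifying its $\delta$-optimality, using
\[
O\Big(nm^2\|A\|_1^2\,\kappa^2\,\log^2\big(\|u\|_1\,nm\kappa\|A\|_1/\delta\big)\Big)
\]
projected gradient steps. These steps dominate the running time. No bound on $\kappa$ is required as input.
\end{theorem}

This bound is at most \eqref{eq:old}, and the certificate needs no additional steps, so both assertions of \cite[Theorem~1.1]{CHTV} follow. Since $\bar\kappa$ does not appear, $A$ need not be rational.

\subsection{Our approach}

The method of \cite{CHTV} minimizes auxiliary quadratic functions to high accuracy. These functions contain the cost vector, which must therefore be rounded to control their Hoffman constants. Variable fixing then recovers the accuracy lost in rounding.

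We never minimize a function containing $c$ to high accuracy. We keep a primal-dual pair $(x,\pi)$ and measure how much $c$ would have to change for the pair to satisfy complementary slackness. A phase only has to halve this error while leaving $Ax$ almost unchanged. Starting from $(x^0,\pi^0)$, it takes a single projected gradient step on each of the functions
\begin{equation}\label{eq:AL}
F_k(x)=\pr{c-A^\top\pi^0}{x}+\frac{\sigma_k}{2}\|A(x-x^0)\|_2^2,\qquad \sigma_k=\sigma_0(1-\gamma)^{-k},
\end{equation}
where $\sigma_0$ and $\gamma$ are small. The multiplier paired with the iterate $x^k$ is $\pi^k=\pi^0-\sigma_kA(x^k-x^0)$. Let $e_k$ be the error of $(x^k,\pi^k)$. After a normalization, the analysis consists of the two inequalities
\[
e_k\le\sigma_0\|u\|_1+\sqrt\gamma\,\|\pi^k-\pi^0\|_2
\qquad\text{and}\qquad
\|\pi^k-\pi^0\|_2\le H(e_0+e_k)\qquad(k\ge1),
\]
where $H$ depends only on $A$. The first is a telescoping sum. The second is a proximity bound. For $\sqrt\gamma\le1/(4H)$ and $\sigma_0\|u\|_1\le e_0/8$, they give $e_k\le e_0/2$ for every $k\ge1$. In particular $\pi^k$ stays bounded, so $A(x^k-x^0)=(\pi^0-\pi^k)/\sigma_k$ tends to zero geometrically.

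\subsection{Related work}

The closest work is \cite{CHTV}, and we know of no other proof of its main theorem. We take from it the norm estimate in Lemma~\ref{lem:exchange}, the idea of replacing $b$ by the current value of $Ax$ between phases, the form of the dual certificate, and the doubling search for the unknown condition number. None of its results is used as a black box.

The functions \eqref{eq:AL} and the multiplier update are those of the method of multipliers of Hestenes \cite{Hestenes} and Powell \cite{Powell}. Changing the penalty after every step is also an established idea; see Tseng \cite{Tseng} for Newton steps and Peypouquet \cite{Peypouquet} for gradient steps. Halving a complementarity error in each phase is the scheme of cost scaling for minimum-cost flows, and \Refine{} is named after the subroutine of Goldberg and Tarjan \cite{GT}.

Exchanging conformal circuits between two solutions is the classical technique of Cook, Gerards, Schrijver, and Tardos \cite{CGST}; see \cite{DNV,ENV} for proximity theorems in terms of $\kappa$. Lemma~\ref{lem:prox} is a statement of this kind. Related dual error bounds for augmented Lagrangians appear in \cite{ZL}. Our feasibility routine is an instance of the known linear convergence of projected gradient descent under an error bound \cite{LT,NNG}. What we add is the penalty schedule with resets and its analysis in Section~\ref{sec:inner}.

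\paragraph{Notation.}
An unmarked norm is the Euclidean norm of a vector or the spectral norm of a matrix. Let $B=\{x\in\R^n:0\le x\le u\}$ and $U=\|u\|_1$, so that $B$ has diameter at most $U$. For $x\in B$, define the closed convex cone
\[
C(x)=\{s\in\R^n:\ \pr{s}{z-x}\ge0\ \text{ for all }z\in B\}
\]
of linear objectives that $x$ minimizes over $B$. The Euclidean projection $\Pi$ onto $B$ clips each coordinate. It is nonexpansive, and for $x\in B$ and $p\in\R^n$,
\begin{equation}\label{eq:proj}
x=\Pi(p)\iff x-p\in C(x).
\end{equation}
We work in exact real arithmetic. A gradient step costs one product with $A$, one with $A^\top$, and $O(n)$ other operations. Logarithms inside $O(\cdot)$ are taken to be at least $1$.

\paragraph{Overview.}
Section~\ref{sec:circuits} derives the one property of circuit imbalances that we need. Section~\ref{sec:ideas} describes the subroutines and states their guarantees, from which Section~\ref{sec:alg} deduces Theorem~\ref{thm:main}. The three deferred proofs are in Sections~\ref{sec:prox}--\ref{sec:feas}.

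\section{Circuit imbalances and proximity}\label{sec:circuits}

A nonzero vector of a linear space is \emph{elementary} if its support is inclusion-minimal among the nonzero vectors of that space. Let
\[
\cX_A=\ker(A\mid -I_m)=\{(z,Az):z\in\R^n\}.
\]
Then $\kappa$ is the largest ratio $|g_i/g_j|$ of two nonzero entries of an elementary vector $g$ of $\cX_A$. For rational $A$, scale each elementary vector to have integer entries with greatest common divisor $1$. The largest absolute entry that occurs is $\bar\kappa$. Thus $1\le\kappa\le\bar\kappa$.

A vector $g$ \emph{conforms} to $z$ if $g_iz_i>0$ for every $i$ with $g_i\ne0$. We quote the following classical fact.

\begin{lemma}[\cite{Rockafellar}]\label{lem:conformal}
Every vector $z$ of a linear subspace $W\subseteq\R^N$ is a finite sum of elementary vectors of $W$ that conform to $z$.
\end{lemma}

\begin{lemma}\label{lem:exchange}
For all $x,x'\in B$, there is a vector $g$ such that $x-g\in B$, $x'+g\in B$, $Ag=A(x-x')$, and $\|g\|\le m\kappa\|Ag\|$.
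\end{lemma}

\begin{proof}
Let $z=x-x'$, and write $(z,Az)=\sum_j(g^j,Ag^j)$ as in Lemma~\ref{lem:conformal} with $W=\cX_A$. Let $J=\{j:Ag^j\neq0\}$ and $g=\sum_{j\in J}g^j$, so that $Ag=Az$. By conformity, $g_i$ lies between $0$ and $z_i$. Hence $x_i-g_i$ and $x'_i+g_i$ lie between $x_i$ and $x'_i$, and both $x-g$ and $x'+g$ are in $B$.

The support of an elementary vector of $\cX_A$ indexes a minimal dependent set of columns of $(A\mid-I_m)$, so it has at most $m+1$ elements. For $j\in J$, the vector $g^j$ therefore has at most $m$ nonzero entries, each of absolute value at most $\kappa\|Ag^j\|_1$. Using conformity again for the equality,
\[
\|g\|\le\sqrt m\,\kappa\sum_{j\in J}\|Ag^j\|_1=\sqrt m\,\kappa\,\|Az\|_1\le m\kappa\|Ag\|.\qedhere
\]
\end{proof}

\paragraph{Normalization.}
For the input matrix, put
\[
a=\sqrt n\,\|A\|_1\qquad\text{and}\qquad H=a\,m\kappa\ge1.
\]
The number $a$ bounds the Frobenius norm of $A$, and hence its spectral norm. Dividing $A$ and $b$ by $a$ affects neither $\delta$-feasibility nor $\delta$-optimality. \emph{From now on, $A$ and $b$ denote the divided data, while $a$ and $H$ keep the values just defined.} Thus $\|A\|\le1$, and Lemma~\ref{lem:exchange}, applied before the division, gives for all $x,x'\in B$ a vector $g$ with
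\begin{equation}\label{eq:exchange}
x-g\in B,\qquad x'+g\in B,\qquad Ag=A(x-x'),\qquad\|g\|\le H\|Ag\|.
\end{equation}
Since now $\|A\|_1=1/\sqrt n$ and $m\le n$, every $x\in B$ with $\|Ax-b\|\le\delta/n$ is $\delta$-feasible.

\section{Main ideas and key statements}\label{sec:ideas}

\subsection{The feasibility algorithm}

The starting point comes from projected gradient descent on $\frac12\|Ax-b\|^2$.

\begin{center}\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Subroutine} $\Feasible(\eta)$
\begin{enumerate}
\item From $x^0=0$, iterate $x^{k+1}=\Pi\big(x^k-A^\top(Ax^k-b)\big)$ until $\|x^{k+1}-x^k\|\le\eta^2/U$.
\item If $\|Ax^{k+1}-b\|\le\eta$, return $x^{k+1}$. Otherwise, report that \eqref{eq:LP} is infeasible.
\end{enumerate}
\end{minipage}}\end{center}

\begin{lemma}\label{lem:feas}
For $0<\eta\le U$, $\Feasible(\eta)$ stops after $O(H^2\log(U/\eta))$ steps, and it reports infeasibility only if \eqref{eq:LP} is infeasible.
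\end{lemma}

The proof is in Section~\ref{sec:feas}. Note that the subroutine does not need to know $H$.

\subsection{The outer loop}

The \emph{error} of a pair $x\in B$, $\pi\in\R^m$ is
\[
e(x,\pi)=\min\{\|c-A^\top\pi-s\|:\ s\in C(x)\}.
\]
It vanishes exactly when the pair satisfies complementary slackness, and it does not involve $b$. The outer loop starts from $\pi=0$, where $e(x,0)\le\|c\|$ because $0\in C(x)$. It then repeatedly halves an upper bound on the error. The next lemma, proved in Section~\ref{sec:prox}, says that a multiplier update between two pairs of small error must be short, however large the penalty is.

\begin{lemma}\label{lem:prox}
Let $x,x'\in B$, $\pi'\in\R^m$, $\sigma>0$, and $\pi=\pi'-\sigma A(x-x')$. Then
\[
\|\pi-\pi'\|\le H\big(e(x,\pi)+e(x',\pi')\big).
\]
\end{lemma}

\subsection{The inner loop}

A phase receives a pair $(x^0,\pi^0)\in B\times\R^m$, an error bound $\varepsilon>0$, a guess $h\ge1$ for $H$, and a tolerance $\eta\in(0,U]$.

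\begin{center}\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Subroutine} $\Refine(x^0,\pi^0,\varepsilon,h,\eta)$
\begin{enumerate}
\item Set $\gamma=\dfrac1{16h^2}$, \ $T=\Big\lceil16h^2\ln\dfrac{12hU}{\eta}\Big\rceil$, \ and $\sigma_k=\dfrac{\varepsilon}{8U}(1-\gamma)^{-k}$.
\item For $k=0,\dots,T-1$, compute
\[
x^{k+1}=\Pi\Big(x^k-\frac{c-A^\top\pi^k}{\sigma_k}\Big),\qquad
\pi^{k+1}=\pi^0-\sigma_{k+1}A(x^{k+1}-x^0).
\]
\item Return $(x^T,\pi^T)$.
\end{enumerate}
\end{minipage}}\end{center}

Since $\nabla F_k(x^k)=c-A^\top\pi^k$, iteration $k$ is a projected gradient step on the function $F_k$ of \eqref{eq:AL}, with step size $1/\sigma_k$. The following guarantee is proved in Section~\ref{sec:inner}.

\begin{theorem}\label{thm:refine}
If $h\ge H$ and $e(x^0,\pi^0)\le\varepsilon$, then the output of \Refine{} satisfies
\[
e(x^T,\pi^T)\le\varepsilon/2,\qquad\|\pi^T-\pi^0\|\le\tfrac32h\varepsilon,\qquad\|A(x^T-x^0)\|\le\eta.
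\]
\end{theorem}

\subsection{Dual certificates}

The dual of \eqref{eq:LP} maximizes $\pr b\pi-\pr u{w^+}$ subject to $A^\top\pi+w^--w^+=c$ and $w^-,w^+\ge0$. Every $\pi\in\R^m$ extends to a feasible dual solution through $w^-=\max\{c-A^\top\pi,0\}$ and $w^+=\max\{A^\top\pi-c,0\}$. For $x\in B$, define
\[
\Gamma(x,\pi)=\pr{w^-}{x}+\pr{w^+}{u-x}+\|\pi\|_\infty\|Ax-b\|_1 .
\]

\begin{lemma}\label{lem:cert}
For all $x\in B$ and $\pi\in\R^m$,
\[
\pr cx-\big(\pr b\pi-\pr u{w^+}\big)\ \le\ \Gamma(x,\pi)\ \le\ U\,e(x,\pi)+n\,\|\pi\|\,\|Ax-b\|.
\]
\end{lemma}

\begin{proof}
The left side equals $\pr{w^-}x+\pr{w^+}{u-x}+\pr\pi{Ax-b}$, which gives the first inequality. For the second, let $d=c-A^\top\pi$, and let $z_i=u_i$ if $d_i<0$ and $z_i=0$ otherwise. For every $s\in C(x)$,
\[
\pr{w^-}x+\pr{w^+}{u-x}=\pr d{x-z}\le\pr{d-s}{x-z}\le U\|d-s\|.
\]
Minimize over $s$, and use $\|\pi\|_\infty\le\|\pi\|$ and $\|Ax-b\|_1\le n\|Ax-b\|$.
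\end{proof}

By weak duality, the inequality $\Gamma(x,\pi)\le\delta\|c\|_\infty$ certifies that $x$ is $\delta$-optimal. It can be checked at the cost of one gradient step. It also bounds each of the nonnegative numbers $w_i^-x_i$, $w_i^+(u_i-x_i)$, and $\|\pi\|_\infty\|Ax-b\|_1$ by $\delta\|c\|_\infty$. Hence it yields a $\delta$-certificate in the sense of \cite[Section~4.4]{CHTV}, where these numbers are required to be at most $2\delta\|c\|_\infty$.

\section{The algorithm}\label{sec:alg}

\subsection{The outer loop: halving the error}

We state the algorithm for $\|c\|_\infty=1$ and $\delta<U$. The proof below covers the remaining inputs.

\begin{center}\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1.} Set $P=\lceil\log_2(2nU/\delta)\rceil$. For $h=1,2,4,\dots$:
\begin{enumerate}
\item Set $\eta=\delta/\big(6hn^2(P+1)\big)$.
\item Set $x\gets\Feasible(\eta)$ and $\pi\gets0$. Stop if infeasibility is reported.
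\item For $j=0,\dots,P-1$, set $(x,\pi)\gets\Refine(x,\pi,n2^{-j},h,\eta)$.
\item If $\|Ax-b\|\le\delta/n$ and $\Gamma(x,\pi)\le\delta$, return $(x,\pi)$.
\end{enumerate}
\end{minipage}}\end{center}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\delta\ge U$. If $\|b\|_1>U\|A\|_1$, then \eqref{eq:LP} is infeasible. Otherwise $x=0$ is $\delta$-feasible and $\Gamma(0,0)\le U\|c\|_\infty\le\delta\|c\|_\infty$. So let $\delta<U$. If $c=0$, it suffices to call $\Feasible(\delta/n)$ and take $\pi=0$. Otherwise, we divide $c$ by $\|c\|_\infty$ and run Algorithm~1. To return to the input data, we multiply the resulting $\pi$ by $\|c\|_\infty/a$, which multiplies $\Gamma$ by $\|c\|_\infty$.

\emph{Correctness.} For every value of $h$, a report of infeasibility is correct by Lemma~\ref{lem:feas}. If a pair passes the test in Step~4, then $x$ is $\delta$-feasible, and $\pi$ certifies its $\delta$-optimality by Lemma~\ref{lem:cert}.

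\emph{Termination.} Suppose that $h\ge H$ and that Step~2 returns a point. Then $\|Ax-b\|\le\eta$ and $e(x,0)\le\|c\|\le n$. By induction, Theorem~\ref{thm:refine} applies to every call in Step~3. After the last one,
\[
e(x,\pi)\le n2^{-P}\le\frac{\delta}{2U},\qquad
\|\pi\|\le\sum_{j\ge0}\tfrac32hn2^{-j}=3hn,\qquad
\|Ax-b\|\le(P+1)\eta=\frac{\delta}{6hn^2}.
\]
Lemma~\ref{lem:cert} gives $\Gamma(x,\pi)\le\delta/2+\delta/2$, so the test succeeds. Thus only guesses $h<2H$ are tried.

\emph{Running time.} Let $L=\log_2(2nHU/\delta)$. The number of guesses, the number $P$, and $\ln(12hU/\eta)$ are all $O(L)$. Guess $h$ spends $O(H^2L)$ gradient steps in Step~2 and $O(h^2L^2)$ in Step~3, and these dominate the other work. The values $h^2$ form a geometric series, so the total is $O(H^2L^2)$. In terms of the input matrix, $H=\sqrt n\,m\|A\|_1\kappa$, which gives the stated bound.
\end{proof}

\section{Proof of the proximity statement}\label{sec:prox}

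\begin{proof}[Proof of Lemma~\ref{lem:prox}]
By the definition of the error, there are vectors $p,p'$ with $\|p\|=e(x,\pi)$ and $\|p'\|=e(x',\pi')$ such that
\[
s=c-A^\top\pi+p\in C(x)\qquad\text{and}\qquad s'=c-A^\top\pi'+p'\in C(x').
\]
Take $g$ as in \eqref{eq:exchange}, so that $\pi'-\pi=\sigma Ag$. From $x-g\in B$ we get $\pr sg\le0$, and from $x'+g\in B$ we get $\pr{s'}g\ge0$. The cost vector cancels in the difference:
\[
0\ge\pr{s-s'}g=\sigma\|Ag\|^2+\pr{p-p'}g\ge\|Ag\|\Big(\sigma\|Ag\|-H\big(\|p\|+\|p'\|\big)\Big).
\]
Hence either $Ag=0$ and $\pi=\pi'$, or $\|\pi-\pi'\|=\sigma\|Ag\|\le H(\|p\|+\|p'\|)$.
\end{proof}

\section{Analysis of the inner loop}\label{sec:inner}

For the iterates of \Refine, write
\[
e_k=e(x^k,\pi^k),\qquad q^k=\pi^0-\pi^k=\sigma_kA(x^k-x^0),\qquad v^k=\sigma_k(x^{k+1}-x^k).
\]
The next lemma shows that $e_k^2-\gamma\|q^k\|^2$ never increases. The only property of $A$ that it uses is $\|A\|\le1$.

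\begin{lemma}\label{lem:step}
For $0\le k<T$,
\[
\|v^k\|\le e_k\qquad\text{and}\qquad e_{k+1}^2-\gamma\|q^{k+1}\|^2\le\|v^k\|^2-\gamma\|q^k\|^2.
\]
\end{lemma}

\begin{proof}
Let $d=c-A^\top\pi^k$, so that $x^{k+1}=\Pi(x^k-d/\sigma_k)$. For every $s\in C(x^k)$, we have $x^k=\Pi(x^k-s/\sigma_k)$ by \eqref{eq:proj}. As $\Pi$ is nonexpansive, $\|v^k\|\le\|d-s\|$. Minimizing over $s$ proves the first inequality.

For the second, \eqref{eq:proj} gives $d+v^k\in C(x^{k+1})$. Put $\Delta=q^{k+1}-q^k$. Since $\sigma_k=(1-\gamma)\sigma_{k+1}$,
\[
Av^k=(1-\gamma)q^{k+1}-q^k=\Delta-\gamma q^{k+1}.
\]
Also $c-A^\top\pi^{k+1}=d+A^\top\Delta$, and $e_{k+1}$ is at most the distance from this vector to $d+v^k$. Therefore
\begin{align*}
e_{k+1}^2\le\|v^k-A^\top\Delta\|^2
&\le\|v^k\|^2-2\pr{Av^k}{\Delta}+\|\Delta\|^2\\
&=\|v^k\|^2+2\gamma\pr{q^{k+1}}{\Delta}-\|\Delta\|^2\\
&=\|v^k\|^2+\gamma\big(\|q^{k+1}\|^2-\|q^k\|^2\big)-(1-\gamma)\|\Delta\|^2.
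\end{align*}
The last line uses $2\pr{q^{k+1}}\Delta=\|q^{k+1}\|^2-\|q^k\|^2+\|\Delta\|^2$. Dropping the final term completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
We have $T\ge1$, $q^0=0$, and $\|v^0\|\le\sigma_0U=\varepsilon/8$. Chaining the inequalities of Lemma~\ref{lem:step} gives
\[
e_T^2-\gamma\|q^T\|^2\le\dots\le e_1^2-\gamma\|q^1\|^2\le\|v^0\|^2\le(\varepsilon/8)^2.
\]
Lemma~\ref{lem:prox}, applied to $(x^T,\pi^T)$ and $(x^0,\pi^0)$, gives $\|q^T\|\le h(\varepsilon+e_T)$. As $\sqrt\gamma=1/(4h)$,
\[
e_T\le\frac\varepsilon8+\frac{\|q^T\|}{4h}\le\frac\varepsilon8+\frac{\varepsilon+e_T}4 .
\]
This rearranges to $e_T\le\varepsilon/2$, and so $\|\pi^T-\pi^0\|=\|q^T\|\le\frac32h\varepsilon$. Finally, by the choice of $T$,
\[
\|A(x^T-x^0)\|=\frac{\|q^T\|}{\sigma_T}\le12hU(1-\gamma)^T\le12hU\exp(-\gamma T)\le\eta.\qedhere
\]
\end{proof}

\section{Analysis of the feasibility algorithm}\label{sec:feas}

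\begin{proof}[Proof of Lemma~\ref{lem:feas}]
Let $X^*$ be the nonempty compact set of minimizers of $\frac12\|Ax-b\|^2$ over $B$. Each $z\in X^*$ satisfies $A^\top(Az-b)\in C(z)$, so it is a fixed point of the iteration by \eqref{eq:proj}. Let $D_k$ be the distance from $x^k$ to $X^*$, attained at $z$. Apply \eqref{eq:exchange} to $x^k$ and $z$. The point $x^k-g$ lies in $B$ and has the same image under $A$ as $z$, so it belongs to $X^*$. Thus $D_k\le\|g\|\le H\|A(x^k-z)\|$. Since $\Pi$ is nonexpansive and $\|A\|\le1$,
\[
D_{k+1}^2\le\|x^{k+1}-z\|^2\le\|(I-A^\top A)(x^k-z)\|^2\le D_k^2-\|A(x^k-z)\|^2\le(1-H^{-2})D_k^2.
\]
Consequently $\|x^{k+1}-x^k\|\le2D_k\le2U\exp(-k/(2H^2))$, and the subroutine stops within $O(H^2\log(U/\eta))$ steps.

At termination, let $x=x^{k+1}$ and $v=x^{k+1}-x^k$. By \eqref{eq:proj}, the vector
\[
s=v+A^\top(Ax^k-b)=(I-A^\top A)v+A^\top(Ax-b)
\]
lies in $C(x)$. Suppose that \eqref{eq:LP} has a feasible point $\bar x$. Using $\|I-A^\top A\|\le1$, we get
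\[
0\le\pr s{\bar x-x}\le U\|v\|-\|Ax-b\|^2\le\eta^2-\|Ax-b\|^2,
\]
so infeasibility is not reported.
\end{proof}

\end{document}
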